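\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\Idiv}{\mathrm{I}}
\newcommand{\primal}{\mathrm{P}}

\title{Iterated logarithms in the entropy of strictly feasible measures of the generalized moment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

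\begin{document}
\maketitle

\begin{abstract}
Under a relative interior assumption, a generalized moment problem (GMP) has a feasible measure with an exponential density. We ask how the relative entropy of this measure grows when it is pushed towards optimality, or when the moments approach the boundary of the moment cone. For polynomial data on a compact semialgebraic set, we determine the form of all unbounded terms. With $m$ moment constraints and inverse temperature $\beta$, the entropically regularized value is a linear combination of $1$, $\beta$ and the first $2m$ iterated logarithms of $\beta$, up to $o(1)$. No uniqueness or nondegeneracy is assumed. The case $m=1$ is the classical asymptotics of Laplace integrals, which stops at $\log\log\beta$. The number $2m$ is optimal for every $m$, already for quadratic data on a cube, where the regularized solutions can converge as slowly as the reciprocal of the $(2m-1)$-fold logarithm. Along segments ending on the boundary of the moment cone, the optimal number of logarithms is $2m-2$.
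\end{abstract}

\section{Introduction, notation, and problem statement}

Let $X\subset\R^n$ be a nonempty compact semialgebraic set, let $f,h_1,\dots,h_m$ be polynomials with $h_1\equiv1$, and let $b\in\R^m$ with $b_1=1$. The associated generalized moment problem is
\begin{equation}\label{eq:gmp}\tag{GMP}
\primal=\min\Big\{\int f\di\nu \colon \int h_i\di\nu=b_i,\ i=1,\dots,m,\ \nu\in\mathcal M_+(X)\Big\},
\end{equation}
where $\mathcal M_+(X)$ is the cone of finite Borel measures on $X$. It is feasible when $b$ belongs to the moment cone $K=\{\int h\di\nu\colon\nu\in\mathcal M_+(X)\}$.

Fix a probability measure $\mu$ with support $X$, and let $\Idiv(\nu\|\mu)$ denote the Kullback--Leibler divergence. Halaseh, Magron and Skomra \cite[Section 5]{HMS}, building on Csisz\'ar \cite{Cs}, show that for $b\in\relint(K)$ the infimum
\[
H(b)=\inf\{\Idiv(\nu\|\mu)\colon \nu\text{ feasible for \eqref{eq:gmp}}\}
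\]
is attained at an exponential density. They use this density as a Slater point for all the semidefinite relaxations of \eqref{eq:gmp}. Their construction, applied to $e^{-\beta f}\mu$, gives the unique minimizer $\nu_\beta$ of the entropic regularization
\begin{equation}\label{eq:ent}\tag{GMP-ent}
J(\beta)=\min\Big\{\beta\int f\di\nu+\Idiv(\nu\|\mu)\colon \nu\text{ feasible for \eqref{eq:gmp}}\Big\}.
\end{equation}
Optimal measures are usually singular with respect to $\mu$, and so are the measures representing boundary points of $K$. We therefore ask: \emph{how does the entropy of the Slater point blow up as $\beta\to\infty$, or as $b$ leaves $\relint(K)$?}

\subsection{Contributions}

\begin{assumption}\label{hyp}
The probability measure $\mu$ has support $X$, and $\mu=\rho\sum_j\mathcal H^{d_j}|_{X_j}$. Here the $X_j\subset X$ are finitely many semialgebraic sets of dimensions $d_j$, $\mathcal H^{d_j}$ is the Hausdorff measure, and $\rho$ is continuous and positive on $X$.
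\end{assumption}

The uniform measures on balls, cubes and products of spheres are of this form. A cell decomposition provides such a measure on every $X$. We write $\log_k$ for the $k$-fold iterate of the natural logarithm. Our first main result is the following expansion.

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{hyp} holds and that $b\in\relint(K)$. Then there are $\gamma_0,\dots,\gamma_{2m}\in\R$ such that, as $\beta\to\infty$,
\begin{equation}\label{eq:main}
J(\beta)=\primal\beta+\sum_{k=1}^{2m}\gamma_k\log_k\beta+\gamma_0+o(1).
\end{equation}
Moreover, $\nu_\beta$ converges weakly to an optimal solution of \eqref{eq:gmp}.
\end{theorem}

Our second main result shows that all these terms occur.

\begin{theorem}\label{th:sharp}
For every $m\geq1$ there is an instance with $b\in\relint(K)$, $X=[0,1]^{2m}$, $\mu$ the Lebesgue measure, and data of degree at most two, for which $\gamma_1,\dots,\gamma_{2m}$ are all nonzero. In this instance, one coordinate $y$ satisfies $\int y\di\nu_\beta\sim1/\log_{2m-1}\beta$.
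\end{theorem}

For example, minimize $\int x_1x_2\di\nu$ over probability measures on $[0,1]^4$ with $\int(x_2-x_3x_4)\di\nu=\frac12$. Then
\[
J(\beta)=\log\beta-\tfrac12\log\log\beta+\tfrac32\log\log\log\beta-\log\log\log\log\beta+\gamma_0+o(1).
\]
The two theorems also answer the question about the boundary.

\begin{corollary}\label{co:boundary}
Suppose that Assumption \ref{hyp} holds. Let $b\in K\setminus\relint(K)$ and $b'\in\relint(K)$, with $b_1=b_1'=1$. Then there are $\gamma_0',\gamma_1,\dots,\gamma_{2m-2}\in\R$ such that, as $\delta\downarrow0$,
\[
H\big((1-\delta)b+\delta b'\big)=\sum_{k=1}^{2m-2}\gamma_k\log_k(1/\delta)+\gamma_0'+o(1).
\]
For every $m\geq2$, the coefficients $\gamma_1,\dots,\gamma_{2m-2}$ can all be nonzero.
\end{corollary}

\paragraph{Significance of the expansion}
Each constraint can add two logarithms and no more, whatever the dimension, the degrees and the singularities. Intermediate terms such as $\sqrt{\log\beta}$ or $\log\beta/\log\log\beta$ never appear. The theorems also separate values from solutions. The error $J(\beta)/\beta-\primal$ is always $O(\beta^{-1}\log\beta)$, while no fixed iterated logarithm bounds the convergence rate of the moments of $\nu_\beta$ over all quadratic instances.

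\subsection{Related works and methodology}

\paragraph{Laplace integrals}
For $m=1$ one has $J(\beta)=-\log\int e^{-\beta f}\di\mu$. In this case \eqref{eq:main} is a classical consequence of resolution of singularities: $\gamma_1$ is a real log canonical threshold and $1-\gamma_2$ is its multiplicity \cite{AGV,Wa,Lin}. The limits of the corresponding Gibbs measures are studied in \cite{Hw,Br}. For $m\geq2$ the exponent contains Lagrange multipliers, which are implicit transcendental functions of $\beta$, and these one-parameter results no longer apply.

\paragraph{Entropy under moment constraints}
If $X$ is finite, then \eqref{eq:gmp} is a linear program and $\nu_\beta$ converges exponentially fast \cite{CSM}. Closures of general exponential families in total variation are described in \cite{CMa}; they contain no singular measures. The function $H$ is the Cram\'er transform of the pushforward of $\mu$ by $h$, and Lasserre \cite{La} relates it to the log-barriers of linear and semidefinite programming. To our knowledge, neither a complete expansion for $m\geq2$ nor an instance with a third iterated logarithm has been given before.

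\paragraph{Tame geometry}
O-minimality was used in \cite{GP} to prove convergence of central paths. Integrals of exponentials are in general not definable in $\R_{\mathrm{an,exp}}$; see \cite{DMM97,KR}. We therefore work with definable approximations, an idea used for volumes in \cite{KM}. Our estimates follow the method of integrating prepared functions in \cite{CLR,CM}. Counting growth scales with the valuation inequality goes back to Wilkie \cite{Wi}. The steps specific to our problem are a convex renormalization, which replaces $\beta$ by $\log\beta$, and three deformations of an almost optimal multiplier.

\subsection{Paper guide}

Section \ref{sec:examples} discusses the assumptions and proves Theorem \ref{th:sharp}. Section \ref{sec:laplace} gives uniform estimates of partition functions. Sections \ref{sec:renorm} and \ref{sec:count} prove Theorem \ref{th:main}, and Section \ref{sec:apps} proves Corollary \ref{co:boundary}. Appendix \ref{ap} states the results (T1)--(T5) that we quote from tame geometry, and proves three technical lemmas.

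Throughout, \emph{subanalytic} means globally subanalytic, and \emph{definable} means definable in $\R_{\mathrm{an,exp}}$. We write $u\asymp v$ if $u=O(v)$ and $v=O(u)$. The constant $C$ may change from line to line, and $B(r)$ is the ball of radius $r$ about the origin.

\section{Necessity of assumptions and sharpness}\label{sec:examples}

\paragraph{Assumptions on the data}
The Slater point of \cite{HMS} exists for every reference measure with support $X$. The expansion requires more, even for $X=[0,1]$ and $m=1$.

\begin{example}
Let $f=x$, and let the density of $\mu$ be proportional to $2+(-1)^k$ on $(2^{-(k+1)^2},2^{-k^2}]$. Along $\beta=2^{k^2+k}$, the bounded function $J(\beta)-\log\beta$ has different limits for even and odd $k$. Hence \eqref{eq:main} fails for a density that is only bounded above and below.
\end{example}

\begin{example}
Let $\mu$ be the Lebesgue measure and let $f=\exp(-(\log x)^2)$, which is smooth on $[0,1]$. Since $\mu\{f\leq1/\beta\}=\exp(-\sqrt{\log\beta})$, we get $J(\beta)\sim\sqrt{\log\beta}$. Hence \eqref{eq:main} fails for smooth data.
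\end{example}

\paragraph{The dual problem}
Discarding redundant constraints only decreases $m$, so we assume that $h_1,\dots,h_m$ are linearly independent on $X$. Set $d=m-1$ and $g=(h_2-b_2,\dots,h_m-b_m)$, and define
\[
\Phi_\beta(\kappa)=\log\int e^{\kappa\cdot g-\beta f}\di\mu\quad(\kappa\in\R^d),\qquad\Psi(\beta)=\inf_\kappa\Phi_\beta(\kappa).
\]
As $b\in\relint(K)$, the origin is interior to the convex hull of $g(X)$. By compactness of the unit sphere, there is $c>0$ with $\mu\{\kappa\cdot g\geq c|\kappa|\}\geq c$ for all $\kappa$. Thus
\begin{equation}\label{eq:coercive}
c|\kappa|-C\beta\leq\Phi_\beta(\kappa)\leq C(|\kappa|+\beta)\qquad(\beta\geq1),
\end{equation}
and the convex function $\Phi_\beta$ has a minimizer $\kappa_\beta=O(\beta)$. Let $\nu_{\beta,\kappa}$ be the probability measure proportional to $e^{\kappa\cdot g-\beta f}\mu$. It is feasible for $\kappa=\kappa_\beta$, because $\nabla\Phi_\beta(\kappa_\beta)=0$. Every feasible $\nu$ satisfies $\beta\int f\di\nu+\Idiv(\nu\|\mu)=\Idiv(\nu\|\nu_{\beta,\kappa})-\Phi_\beta(\kappa)$. This gives the standard identities
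\begin{equation}\label{eq:dual}
\nu_\beta=\nu_{\beta,\kappa_\beta},\qquad J=-\Psi,\qquad\Idiv(\nu_\beta\|\nu_{\beta,\kappa})=\Phi_\beta(\kappa)-\Psi(\beta).
\end{equation}
From now on, $L_0=\beta$ and $L_k=\log_k\beta$.

\paragraph{Number of logarithms}
In the following instance, each multiplier is asymptotic to the double logarithm of the previous one.

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Denote the coordinates by $u_1,y_1,\dots,u_m,y_m$, and set
\[
f=u_1y_1,\qquad h_{j+1}=y_j-u_{j+1}y_{j+1},\qquad b_{j+1}=\tfrac12\qquad(1\leq j<m).
\]
On the face $u=0$, the map $(h_2,\dots,h_m)$ covers $[0,1]^{m-1}$. Hence $b\in\relint(K)$ and $\primal=0$. Write $\kappa_\beta=(t_1,\dots,t_{m-1})$, $t_0=\beta$ and $t_m=0$. The pairs $(u_j,y_j)$ are independent under $\nu_\beta$, and $J=-\sum_{j=1}^m\log R(t_{j-1},t_j)$, where
\[
R(a,c)=\int_0^1\!\!\int_0^1e^{-auy+c(y-1/2)}\di u\di y=\frac{e^{-c/2}}a\int_0^1e^{cy}\,\frac{1-e^{-ay}}y\di y.
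\]
If $t_{j-1}>0$, then $\E[u_jy_j]\leq1/t_{j-1}$, because $u_jy_j$ has a truncated exponential law given $y_j$.

Let $j<m$, put $a=t_{j-1}$ and $c=t_j$, and suppose that $a\to\infty$. The constraint reads $\E[y_j]=\frac12+\E[u_{j+1}y_{j+1}]\geq\frac12$. The mean of $y_j$ increases with $c$, and it would tend to $0$ if $c$ were fixed. Therefore $c\to+\infty$, and so $\E[y_j]\to\frac12$.

Split the last integral at $y=1/c$. The part over $[0,1/c]$ is $O(\log a)$, and its mass concentrates at $0$. The part over $[1/c,1]$ is $\asymp e^c/c$, and its mass concentrates at $1$. Since $\E[y_j]\to\frac12$, the two parts are asymptotically equal. It follows that $c=O(\log\log a)$, so the first part is $\asymp\log(a/c)\asymp\log a$. Consequently $c=\log\log a+\log c+O(1)$ and
\[
-\log R(a,c)=\log a-\tfrac12\log\log a+\tfrac12\log c+O(1).
\]
By induction, $t_j\sim L_{2j}$ for all $j<m$. Since $R(a,0)\sim(\log a)/a$, we obtain
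\[
J=\sum_{j=1}^{m-1}\Big(L_{2j-1}-\tfrac12L_{2j}+\tfrac12L_{2j+1}\Big)+L_{2m-1}-L_{2m}+O(1).
\]
Finally, the density of $y_m$ is proportional to $(1-e^{-ay})/y$ with $a=t_{m-1}$. Hence $\E[y_m]\sim1/\log a\sim1/L_{2m-1}$.
\end{proof}

\section{Uniform estimates of the partition function}\label{sec:laplace}

Let $V=\Span(f,h_1,\dots,h_m)$, and put $Z(p)=\int e^{-p}\di\mu$ for $p\in V$. A \emph{log-monomial} is a function $\omega=a\prod_j\log A_j$, where the product is finite and $a\geq0$, $A_j\geq e$ are subanalytic. We use the convention $\log0=-\infty$.

\begin{proposition}\label{pr:laplace}
There are finitely many subanalytic functions $\theta_i$ and log-monomials $\omega_i=a_i\prod_j\log A_{ij}$ on $V$ such that, for each fixed $c>0$,
\begin{equation}\label{eq:model}
\log Z(cp)=\max_i\big(c\,\theta_i(p)+\log\omega_i(p)\big)+O(1)\quad\text{uniformly in }p\in V.
\end{equation}
\end{proposition}

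\begin{proof}
By Lemma \ref{le:volume}, $F(p,y)=\mu\{p\leq y\}$ is uniformly comparable to a finite sum of log-monomials. Apply the preparation theorem (T2), in the variable $y$, to the subanalytic functions in this sum. Let $z_1(p),\dots,z_M(p)$ list $\min_Xp$, the centers, and the finite endpoints of the fibers. Each of them is extended by $\min_Xp$ outside its domain. We claim that
\begin{equation}\label{eq:growth}
F(p,y)\leq C\sum_{i\colon z_i\leq y+1}F(p,z_i+1)\,(2+y-z_i)^C.
\end{equation}
We may assume $y\geq\min_Xp$. Let $z$ be the largest $z_i\leq y+1$. If $y\leq z+1$, the claim follows from monotonicity of $F$. Otherwise $(z,y+1]$ lies in one fiber and avoids its center. The distances from $y$ and from $z+1$ to this center are at least $1$, so they agree within a factor $y-z$. Each prepared function, and hence each log-monomial, then changes by a factor at most $C(y-z)^C$ between $z+1$ and $y$. This proves \eqref{eq:growth}.

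We have $Z(cp)=c\int_\R e^{-cy}F(p,y)\di y$. Using \eqref{eq:growth} for the upper bound and monotonicity for the lower bound, we get $Z(cp)\asymp\sum_ie^{-cz_i}F(p,z_i+1)$. Each $F(p,z_i(p)+1)$ is comparable to a sum of log-monomials in $p$. So \eqref{eq:model} holds with $\theta_i=-z_i$, repeated as needed.
\end{proof}

The next statement will be used only for the constant term and for the convergence of $\nu_\beta$.

\begin{proposition}\label{pr:approx}
For every semialgebraic $X'\subset X$, the functions $\log Z(p)$ and $Z(p)^{-1}\int_{X'}e^{-p}\di\mu$ are uniform limits on $V$ of definable functions.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$. By \eqref{eq:growth}, there is $r$ independent of $p$ such that $Y=\bigcup_i[z_i-r,z_i+r]$ satisfies $\int_Ye^{-y}F(p,y)\di y\geq(1-\eta)Z(p)$. Consider the grid of points $z_i+j\eta$, with integers $|j|\leq r/\eta+2$. Set $\varphi_p(x)=e^{-y}$, where $y$ is the smallest grid point with $y\geq p(x)$, and set $\varphi_p(x)=0$ if there is none. Then
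\[
e^{-\eta}\int_{Y\cap[p(x),\infty)}e^{-y}\di y\leq\varphi_p(x)\leq e^{-p(x)}.
\]
Integrating in $x$ gives $\int|e^{-p}-\varphi_p|\di\mu\leq2\eta Z(p)$. Now replace $\rho$ by a semialgebraic step function that agrees with it within a factor $e^\eta$. The integrals of $\varphi_p$ over $X$ and $X'$ become finite sums of exponentials of subanalytic functions, multiplied by volumes of subanalytic families. These are definable by (T3).
\end{proof}

\section{Expansion of the value 1: renormalization}\label{sec:renorm}

In this section we show that some almost optimal multiplier is a subanalytic function of finitely many iterated logarithms.

A \emph{model} is a function $G(\beta,\kappa)=\max_i(\theta_i+\log\omega_i)$, with finitely many subanalytic functions $\theta_i$ and log-monomials $\omega_i=a_i\prod_j\log A_{ij}$ of $(\beta,\kappa)$. Consider any family of finite convex functions $\Phi_\beta$ on $\R^d$ that attain their minima $\Psi(\beta)$, and set $\Nm_\beta=\{\Phi_\beta\leq\Psi(\beta)+1\}$. We call the family \emph{regular} if there are a constant $C$, a model $G$ and a subanalytic family of sets $D_\beta\subset\R^d$ such that, for all large $\beta$,
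\begin{itemize}
\item[(R1)] $\Phi_\beta\leq\Psi(\beta)+C\beta$ on $B(1)$, and $\Nm_\beta\subset B(\beta^C)$;
\item[(R2)] $|\Phi_\beta-G(\beta,\cdot)|\leq C$ on $D_\beta$, and $\vol(D_\beta\cap\Nm_\beta)\geq\vol(\Nm_\beta)/C$.
\end{itemize}
The space $\R^0$ has volume one. The family of Section \ref{sec:examples} is regular with $D_\beta=\R^d$, by \eqref{eq:coercive} and Proposition \ref{pr:laplace}.

\begin{lemma}\label{le:renorm}
Let $(\Phi_\beta)$ be regular and put $\ell=\log\beta$. There are a function $Q(\beta)$ and invertible affine maps $T_\beta$ of $\R^d$, both subanalytic in $\beta$, such that $\Psi=Q+O(\ell)$ and the family $\Phi'_\ell=\Phi_\beta\circ T_\beta-Q(\beta)$ is regular in the parameter $\ell$.
\end{lemma}

\begin{proof}
Contracting towards a minimizer gives
\begin{equation}\label{eq:contract}
\vol\{\Phi_\beta\leq\Psi+y\}\leq y^d\vol(\Nm_\beta)\qquad(y\geq1).
\end{equation}
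In particular, $\vol(\Nm_\beta)\geq\beta^{-d}/C$ by (R1).

\emph{Choice of $Q$.} By Lemma \ref{le:generic} we may shrink $D_\beta$, keeping (R2), so that it is bounded and the functions $a_i$, $A_{ij}$ and $1/a_i$ (where $a_i\neq0$) are at most $\beta^C$ on it. Put $\theta=\max\{\theta_i\colon a_i\neq0\}$ and $Q(\beta)=\inf_{D_\beta}\theta$. Then $\Phi_\beta=\theta+O(\ell)$ on $D_\beta$. Since $D_\beta$ meets $\Nm_\beta$, we get $\Psi=Q+O(\ell)$.

\emph{Choice of $T_\beta$.} Let $\hat\theta$ be the largest convex function on the convex hull of $D_\beta$ that is at most $\theta$ on $D_\beta$. It is subanalytic by Carath\'eodory's theorem, its infimum is $Q$, and $\Phi_\beta\leq\hat\theta+C\ell$. Consider the bounded convex set $M_\beta=\{\hat\theta\leq Q+1\}$. We have $\hat\theta\leq Q+C\ell$ on $D_\beta\cap\Nm_\beta$. Contracting this set towards a point where $\hat\theta\leq Q+\frac12$ gives $\vol(\Nm_\beta)\leq C\ell^d\vol(M_\beta)$. By John's theorem and definable choice, there is a subanalytic $T_\beta$ with $B(1)\subset T_\beta^{-1}M_\beta\subset B(2d)$.

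From now on we use the new coordinates and keep the same notation. We have $\Phi_\beta\leq\Psi+C\ell$ on $B(1)$, so
\begin{equation}\label{eq:volN}
\ell^{-d}/C\leq\vol(\Nm_\beta)\leq C\ell^d.
\end{equation}
The convex set $\{\Phi_\beta\leq\Psi+C\ell\}$ contains $B(1)$ and $\Nm_\beta$, and its volume is $O(\ell^{2d})$ by \eqref{eq:contract}. Hence its diameter is $O(\ell^{2d})$. This proves (R1) for the new family.

\emph{The new model.} We fix $\kappa$ and let $\beta\to\infty$, using (T2). Let $D^\infty$ be the set of $\kappa$ that eventually belong to $D_\beta$ and for which $\theta-Q$ stays bounded. For $\kappa\in D^\infty$, let $\mathcal I(\kappa)$ be the nonempty set of indices $i$ such that eventually $a_i\neq0$ and $\theta_i-Q$ stays bounded. Only finitely many exponents occur in (T2). So there is a rational $\delta>0$, independent of $\kappa$, with the following properties.
\begin{enumerate}[(a)]
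\item If $\kappa\notin D^\infty$, then eventually $\kappa\notin D_\beta$ or $\theta-Q\geq\beta^\delta$.
\item If $\kappa\in D^\infty$ and $i\notin\mathcal I(\kappa)$, then eventually $a_i=0$ or $\theta_i-Q\leq-\beta^\delta$.
\item If $\kappa\in D^\infty$ and $i\in\mathcal I(\kappa)$, then $\theta_i-Q\to\bar\theta_i(\kappa)$ and $a_i\sim\bar a_i(\kappa)\beta^{r_i(\kappa)}$. Each $A_{ij}$ either has a finite limit $\bar A_{ij}(\kappa)\geq e$, or eventually lies in $[\beta^\delta,\beta^{1/\delta}]$.
\end{enumerate}
In the last alternative set $\bar A_{ij}(\kappa)=e$, and let $n_i(\kappa)$ count the indices $j$ for which it occurs. All these data are subanalytic in $\kappa$. There is also a subanalytic threshold $\beta_0(\kappa)$ beyond which all the eventual statements hold, with the limit $\bar\theta_i$ accurate within $1$ and the other limits accurate within a factor $2$.

By Lemma \ref{le:generic} in the parameter $\ell$, there is an integer $C'$ such that $\beta_0(\kappa)\leq\ell^{C'}$ on $\Nm_\beta$, outside a set of volume at most $\ell^{-d-1}$. Note that $\ell^{C'}<\beta$ for large $\beta$. Set
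\[
D'_\ell=\{\kappa\in D^\infty\colon\beta_0(\kappa)\leq\ell^{C'}\}\subset D_\beta.
\]
On $D_\beta\cap\Nm_\beta$ we have $\theta-Q=O(\ell)$. By (a), this set is contained in $D'_\ell$ up to the exceptional set above. Together with \eqref{eq:volN}, this gives the volume condition in (R2). On $D'_\ell$, the indices in (b) do not affect the maximum, since $G-Q\geq-C\ell$. By (c), uniformly on $D'_\ell$,
\[
\Phi'_\ell=\max_{i\in\mathcal I(\kappa)}\Big(\bar\theta_i+r_i\ell+\log\Big(\bar a_i\,\ell^{n_i}\prod_j\log\bar A_{ij}\Big)\Big)+O(1).
\]
Setting $\bar a_i=0$ for $i\notin\mathcal I(\kappa)$, we see that the maximum is a model in $(\ell,\kappa)$.
\end{proof}

Let $\HH$ be the ordered field of germs at $+\infty$ of definable functions of $\beta$. For $u_1,\dots,u_k\in\HH$, let $\langle u_1,\dots,u_k\rangle$ be the subfield of germs $F(u_1,\dots,u_k)$ with $F$ subanalytic. Put $\LL_k=\langle L_0,\dots,L_k\rangle$. We now return to the family of Section \ref{sec:examples}.

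\begin{proposition}\label{pr:finite}
There are an integer $k$, a vector $\kappa^*\in\LL_k^d$, and a finite real linear combination $S$ of powers $L_j^r$, with $j<k$ and $r\in\Q_{>0}$, such that
\[
\Psi=S+O(1)\qquad\text{and}\qquad\Phi_\beta(\kappa^*)=S+O(1).
\]
\end{proposition}

\begin{proof}
Let $G$ be the model given by Proposition \ref{pr:laplace}. Then $\Psi_0=\inf_\kappa G$ belongs to $\HH$, and $\Psi_0=\Psi+O(1)$. By definable choice, there is $\kappa^0\in\HH^d$ with $\Phi_\beta(\kappa^0)=\Psi+O(1)$. By (T5), we can choose $k$ such that every germ in $\langle\Psi_0,\kappa^0,L_0,\dots,L_{k-1}\rangle$ that is bounded by a power of $L_k$ equals a real number plus $o(1/L_k)$.

Apply Lemma \ref{le:renorm} $k$ times. This gives subanalytic functions $Q_j$ and an invertible affine map $T$ with entries in $\LL_{k-1}$, such that $\Phi_\beta\circ T-\sum_{j<k}Q_j(L_j)$ is regular in the parameter $L_k$, and $\Psi_0-\sum_{j<k}Q_j(L_j)=O(L_k)$. By the choice of $k$, this difference is bounded. We let $S$ be the sum of the unbounded terms in the Puiseux expansions of the $Q_j(L_j)$.

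By (R1) and convexity, $w=T^{-1}\kappa^0$ is bounded by a power of $L_k$. Hence $w=u+o(1/L_k)$ for some $u\in\R^d$. We can therefore write
\[
(1-1/L_k)\,u=(1-1/L_k)\,w+(1/L_k)\,w',\qquad w'\in B(1).
\]
By (R1), $\Phi_\beta(Tw')\leq\Psi+CL_k$. Convexity now shows that $\kappa^*=T((1-1/L_k)u)$ satisfies $\Phi_\beta(\kappa^*)\leq\Psi+O(1)$.
\end{proof}

\section{Expansion of the value 2: counting logarithms}\label{sec:count}

We now show that $S$ is a linear combination of $L_0,\dots,L_{2m}$. Any other term would allow us to deform $\kappa^*$ into a multiplier $\kappa\in\HH^d$ that violates
\begin{equation}\label{eq:test}
\Phi_\beta(\kappa)\geq S-O(1).
\end{equation}

\subsection{Exponent vectors}

Take $k$ from Proposition \ref{pr:finite}, and set $N=k+2$ and $W=\Span_\R(L_0,\dots,L_N)$. A tuple $(Y_0,\dots,Y_N)$ in $\HH$ is \emph{admissible} if $Y_N\to+\infty$ and each $Y_l$ with $l<N$ exceeds all powers of $Y_{l+1}$. By Lemma \ref{le:embed}, every nonzero element of $\LL_N$ is asymptotic to $c\prod_lL_l^{q_l}$ for a unique $c\neq0$ and a unique \emph{exponent vector} $q\in\Q^{N+1}$. The \emph{pivot} of $q\neq0$ is the smallest $l$ with $q_l\neq0$. We denote the unit vectors by $e_0,\dots,e_N$.

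Let $\Gamma$ be the $\Q$-vector space of exponent vectors of $\langle\beta,\kappa^*\rangle$, and let $\Pi$ be its set of pivots. This field has $m$ generators, so (T4) gives
\begin{equation}\label{eq:rank}
|\Pi|=\dim\Gamma\leq m.
\end{equation}
Also $e_0\in\Gamma$, and $q_{N-1}=q_N=0$ for all $q\in\Gamma$.

Evaluate the functions of Proposition \ref{pr:laplace} at $p^*=\beta f-\kappa^*\cdot g$, and discard the indices with $a_i=0$. The resulting germs $\theta_i,a_i,A_{ij}$ belong to $\langle\beta,\kappa^*\rangle$. If $a_i$ has exponent vector $q$, then $\log a_i=\sum_lq_lL_{l+1}+O(1)$. If $A_{ij}$ is unbounded with pivot $l$, then $\log\log A_{ij}=L_{l+2}+O(1)$. Bounded $A_{ij}$ contribute $O(1)$. Adding these linear forms, we obtain $\Lambda_i\in W$ with
\begin{equation}\label{eq:star}
\log\omega_i(p^*)=\Lambda_i+O(1),\qquad\max_i(\theta_i+\Lambda_i)=S+O(1).
\end{equation}
The embeddings $\sigma\colon\LL_N\to\HH$ used below are those of Lemma \ref{le:embed}. They commute with subanalytic functions, and they preserve order and boundedness. They act on $p^*$ through its coefficients.

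\subsection{Three deformations}

\begin{lemma}\label{le:linear}
We have $S=\sum_ls_lL_l$ for some real numbers $s_l$.
\end{lemma}

\begin{proof}
Let $c>0$ and define $\sigma$ by $\sigma L_l=cL_l$ for all $l$. Then $\sigma u\asymp u$ for every $u\in\LL_N$. Hence $\log\omega_i(\sigma p^*)=\Lambda_i+O(1)$, and $\Lambda_i=\sigma\Lambda_i/c$. Since $\sigma p^*/c=\beta f-(\sigma\kappa^*/c)\cdot g$, formula \eqref{eq:model} with the factor $1/c$ gives
\[
\Phi_\beta(\sigma\kappa^*/c)=\max_i(\sigma\theta_i+\sigma\Lambda_i)/c+O(1)=\sigma S/c+O(1).
\]
Suppose that $\alpha L_l^r$ is the largest term of $S$ with $r\neq1$. Then $\sigma S/c-S\sim\alpha(c^{r-1}-1)L_l^r$ for $c\neq1$. This tends to $-\infty$ for $c=2$ or for $c=\frac12$, contradicting \eqref{eq:test}.
\end{proof}

\begin{lemma}\label{le:support}
If $j\geq1$ and $s_j\neq0$, then $e_{j-1}\in\Gamma$ or $j-2\in\Pi$.
\end{lemma}

\begin{proof}
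We say that nonzero germs $u,v$ have the same \emph{order} if $u\asymp v$. In that case $u/v$ has a nonzero real limit. So the real span $\Theta$ of $L_0$ and the $\theta_i$ has a basis that contains $L_0$ and consists of germs of distinct orders. Let $U$ be the set of $l\leq N$ such that some basis element has the order of $L_l$. Normalize this element as $y_l\sim L_l$, with $y_0=L_0$. Let $\Theta'$ be the span of the other basis elements. Note that $e_l\in\Gamma$ for all $l\in U$.

We first adjust the $y_l$ so that
\begin{equation}\label{eq:disjoint}
\Theta'\text{ and }W'=W+\Span(y_l\colon l\in U)\text{ have no order in common.}
\end{equation}
We treat $l\in U$ in decreasing order. Assume that $W_l=W+\Span(y_{l'}\colon l'\in U,\ l'>l)$ has no order in common with $\Theta'$. By successive subtraction, write $y_l=w+z+v$, where $w\in W_l$, $z\in\Theta'$, and $v$ is zero or has an order not occurring in $W_l+\Theta'$. The nonzero germs among $w,z,v$ have distinct orders. Hence $z=O(y_l)$, and so $z=o(L_l)$. Replace $y_l$ by $y_l-z$. Then $W_l+\R y_l=W_l+\R v$ has no order in common with $\Theta'$. No change is needed for $l=0$. This proves \eqref{eq:disjoint}, and the $y_l$ together with $\Theta'$ still span $\Theta$.

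Suppose now that $e_{j-1}\notin\Gamma$ and $j-2\notin\Pi$. In particular, $j-1\notin U$. Let $\psi\colon W\to\R$ be the coefficient of $L_j$. As $W$ contains no nonzero bounded germ, we can extend $\psi$ linearly to $W'$ so that it vanishes on bounded germs. Put $y_l=L_l$ for $l\notin U$, and let $\tau=\pm L_{N+2}$. The tuple $(y_0,\dots,y_N)$ is admissible and generates $\LL_N$. We can thus define $\sigma$ by
\[
\sigma y_{j-1}=e^\tau y_{j-1},\qquad\sigma y_l=y_l+\psi(y_l)\tau\quad(l\in U),\qquad\sigma y_l=y_l\quad\text{otherwise}.
\]
Then $\sigma\beta=\beta$, and a germ $u$ with exponent vector $q$ satisfies $\sigma u\sim e^{q_{j-1}\tau}u$. So $\log a_i$ changes by $\tau$ times its coefficient of $L_j$, up to $o(1)$. The terms $\log\log A_{ij'}$ change by $O(1)$, and they do not involve $L_j$ because $j-2\notin\Pi$. Therefore
\[
\log\omega_i(\sigma p^*)=\Lambda_i+\psi(\Lambda_i)\tau+O(1).
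\]

Write $\theta_i=y+z$, with $y\in\Span(y_l\colon l\in U)$ and $z\in\Theta'$, and put $w=S-\Lambda_i-y\in W'$. By \eqref{eq:star}, $w-z$ is bounded below. We claim that the same holds for
\[
(S+s_j\tau)-\big(\sigma\theta_i+\Lambda_i+\psi(\Lambda_i)\tau\big)=w+\psi(w)\tau-\sigma z.
\]
If $w-z$ is bounded, then $w$ and $z$ are bounded by \eqref{eq:disjoint}. Thus $\psi(w)=0$ and $\sigma z$ is bounded. If $w-z\to+\infty$, then by \eqref{eq:disjoint} one of $|w|,|z|$ exceeds both the other and $1$ by a factor at least $L_N^\delta$, for some $\delta>0$. The deformation adds $O(\tau)$ to $w$, and asymptotically multiplies $z$ by a power of $L_{N+1}$. So the same term still dominates, with the same sign. This proves the claim.

By \eqref{eq:model}, we get $\Phi_\beta(\sigma\kappa^*)\leq S+s_j\tau+O(1)$. Both signs of $\tau$ are allowed, so \eqref{eq:test} forces $s_j=0$.
\end{proof}

\begin{lemma}\label{le:depth}
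We have $s_l=0$ for all $l>2m$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the real span of $\Gamma$ and the vectors $e_{l+1}$ with $l\in\Pi$. By \eqref{eq:rank}, $\dim\Omega\leq2m$. By Lemma \ref{le:support}, $e_{l-1}\in\Omega$ whenever $l\geq1$ and $s_l\neq0$.

Suppose that $s_r\neq0$ for some $r>2m$. There is a nonzero $u\in\R^{N+1}$ that is orthogonal to $\Omega$ and supported on $\{0,\dots,r-1\}$. It satisfies $s_lu_{l-1}=0$ for all $l\geq1$. Let $j-1$ be its last nonzero index, and normalize $u_{j-1}=1$. Then $j<r$, so there is a smallest $j'>j$ with $s_{j'}\neq0$.

For $c\in\{\frac12,2\}$, define $Y_j\in\HH$ by $\log_{j'-j}Y_j=cL_{j'}$, and put $\tau=Y_j-L_j$. We have $cL_{j'}=o(L_{j'-1})$, and $\exp(o(L_l))=o(L_{l-1})$ for every $l\geq1$. It follows that $\log Y_j=o(L_j)$. Thus $Y_j$ and $|\tau|$ are smaller than every positive power of $L_{j-1}$. Hence the tuple given by
\[
Y_0=L_0,\qquad Y_l=L_l+u_{l-1}\tau\quad(1\leq l\leq j),\qquad Y_l=\log_{l-j}Y_j\quad(j<l\leq N)
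\]
is admissible, and
\begin{equation}\label{eq:defect}
\log Y_l=Y_{l+1}-u_l\tau+o(1)\qquad(0\leq l<N).
\end{equation}
Define $\sigma$ by $\sigma L_l=Y_l$. If $a_i$ has exponent vector $q$, then $q\cdot u=0$, and \eqref{eq:defect} gives $\log\sigma a_i=\sum_lq_lY_{l+1}+O(1)$.

Next let $A$ be an unbounded argument of a logarithm in $\omega_i$, with exponent vector $q$ and pivot $l$. Then $l\neq j-1$, since otherwise $q\cdot u=q_{j-1}\neq0$. So either $u_l=0$, or $l+1<j$ and $\tau=o(Y_{l+1})$. In both cases $\log Y_l\sim Y_{l+1}$. Since $u_{l+1}=0$, we obtain
\[
\log\log\sigma A=\log Y_{l+1}+O(1)=Y_{l+2}+O(1).
\]
We have shown that $\log\omega_i(\sigma p^*)=\sigma\Lambda_i+O(1)$. As $\sigma\beta=\beta$, equations \eqref{eq:model} and \eqref{eq:star} give
\[
\Phi_\beta(\sigma\kappa^*)=\sigma S+O(1)=S+s_{j'}(c-1)L_{j'}+O(1).
\]
Here we used $s_lu_{l-1}=0$ for $l\leq j$, and $Y_l=L_l+O(1)$ for $l>j'$. One of the two values of $c$ contradicts \eqref{eq:test}.
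\end{proof}

\subsection{Proof of the expansion}

\begin{theorem*}[Repetition of Theorem \ref{th:main}]
Suppose that Assumption \ref{hyp} holds and that $b\in\relint(K)$. Then $J$ has an expansion \eqref{eq:main}, and $\nu_\beta$ converges weakly to an optimal solution of \eqref{eq:gmp}.
\end{theorem*}

\begin{proof}
By Proposition \ref{pr:finite} and Lemmas \ref{le:linear} and \ref{le:depth}, the function $\Psi-\sum_{l=0}^{2m}s_lL_l$ is bounded for large $\beta$. By Proposition \ref{pr:approx}, it is a uniform limit of definable functions, because taking the infimum over $\kappa$ preserves both definability and uniform error bounds. Bounded definable functions converge at infinity, so this function converges. Since $J=-\Psi$, it remains to identify $s_0$.

Clearly $J\geq\primal\beta$, so $s_0\leq-\primal$. Conversely, along some sequence $\beta\to\infty$, the bounded vectors $\kappa_\beta/\beta$ tend to a limit $\lambda$. As $\mu$ has support $X$, we get $s_0=\lim\Psi/\beta=\max_X(\lambda\cdot g-f)$. Integrating against an optimal measure shows that this maximum is at least $-\primal$. This proves \eqref{eq:main}.

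Let $\eta>0$ and let $X'\subset X$ be semialgebraic. By Proposition \ref{pr:approx} and definable choice, there is a definable $\kappa(\beta)$ with $\Phi_\beta(\kappa(\beta))\leq\Psi(\beta)+\eta^2$. By \eqref{eq:dual} and Pinsker's inequality, $\nu_\beta(X')$ is within $\eta$ of $\nu_{\beta,\kappa(\beta)}(X')$. By Proposition \ref{pr:approx}, the latter is within $\eta$ of a definable function. As $\eta$ is arbitrary, $\nu_\beta(X')$ converges. Continuous functions are uniform limits of semialgebraic step functions, so $\nu_\beta$ converges weakly. The limit is feasible, and it is optimal because $\int f\di\nu_\beta\leq J(\beta)/\beta\to\primal$.
\end{proof}

\section{Applications of main results}\label{sec:apps}

\subsection{Boundary of the moment cone}

\begin{proof}[Proof of Corollary \ref{co:boundary}]
After an invertible linear change of $h$ that fixes $h_1$, we may assume $b=(\bar b,0)$ and $b'=(\bar b,1)$. Consider the GMP with objective $h_m$, constraints $h_1,\dots,h_{m-1}$, and right-hand side $\bar b$. The vector $\bar b$ is a projection of $b'$, so it lies in the relative interior of the corresponding cone. Moreover $(\bar b,\delta)\notin K$ for $\delta<0$, since otherwise $b\in\relint(K)$. Hence $\primal=0$. Writing $H(\delta)=H(\bar b,\delta)$, we have
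\[
J(\beta)=\min_{\delta\geq0}\big(\beta\delta+H(\delta)\big).
\]
So $J$ is concave and nondecreasing, and it has an expansion \eqref{eq:main} with $2m-2$ logarithms.

If the convex function $H$ is bounded as $\delta\downarrow0$, then it converges and we are done. In that case $J$ is bounded too. Otherwise $H$ has a subgradient $-\beta$ at $\delta$, with $\beta\to\infty$ as $\delta\downarrow0$. Then $H(\delta)=J(\beta)-\beta\delta$, and for each fixed $c>0$,
\[
(c-1)\beta\delta\geq J(c\beta)-J(\beta)=\gamma_1\log c+o(1).
\]
Letting $c\to1$ from both sides gives $\beta\delta\to\gamma_1$. If $\gamma_1>0$, it follows that
\[
H(\delta)=J(1/\delta)+\gamma_1\log\gamma_1-\gamma_1+o(1).
\]
If $\gamma_1=0$, then eventually $\beta\leq1/\delta$, so $J(c/\delta)-c\leq H(\delta)\leq J(1/\delta)$ for each $c>0$. Hence $H(\delta)=J(1/\delta)+o(1)$. In all cases $H$ has the stated expansion, with the same $\gamma_1,\dots,\gamma_{2m-2}$ as $J$.

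For sharpness, take the instance of Theorem \ref{th:sharp} with $m-1$ constraints and right-hand side $\bar b$, and set $h_m=f$. Let $b=(\bar b,0)$, and let $b'$ be the moment vector of $\nu_1$. It lies in $\relint(K)$ because $\nu_1$ has support $X$.
\end{proof}

\subsection{Products of spheres}

The uniform measure on the product of two unit spheres of $\mathbb C^n$ satisfies Assumption \ref{hyp}. Our results therefore cover the quantum instances in \cite[Section 6]{HMS}. For the order 2 quantum Wasserstein distance between positive definite states, Theorem \ref{th:main} applies with $m=2n^2-1$, and entropic regularization selects one optimal transport measure. For the cone of separable states, Corollary \ref{co:boundary} applies with $m=n^4$. It describes the least divergence of an ensemble of product states that represents a boundary state mixed with white noise of weight $\delta$.

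\section{Conclusion and perspectives}

The unbounded part of $J(\beta)-\primal\beta$ is a linear combination of the first $2m$ iterated logarithms of $\beta$, and all of them can occur. The proof explains the factor two. The parameter $\beta$ and the $m-1$ multipliers carry at most $m$ independent growth scales, and each scale enters the log-partition function through a logarithm and a double logarithm.

Our argument gives no formula for the coefficients $\gamma_k$, and no rate for the remainder in \eqref{eq:main}. We do not know whether the rate $1/\log_{2m-1}\beta$ in Theorem \ref{th:sharp} is the slowest possible with $m$ constraints. It would also be interesting to determine the optimal number of logarithms along curved semialgebraic paths to the boundary of $K$.

\appendix

\section{Results from tame geometry}\label{ap}

\subsection{Quoted results}

\begin{itemize}
\item[(T1)] \emph{O-minimality} \cite{DMM94,DM}. The subanalytic sets and the definable sets each form an o-minimal structure. Both have definable choice, and the fibers of a family have a bounded number of connected components. Definable functions of one variable are eventually monotone. Subanalytic ones have Puiseux expansions at $+\infty$. The closure $\langle\cdot\rangle$ has the exchange property.

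\item[(T2)] \emph{Preparation} \cite{Pa,LR}; see \cite[Theorem 2.4]{CM}. Given finitely many subanalytic functions $A(w,y)$ with $y\in\R$, their domain has a finite subanalytic partition into sets whose nonempty fibers are all points or all open intervals. On each set of the second kind there is a subanalytic \emph{center} $\zeta(w)$, outside the fiber, such that each function has the form $A=a(w)|y-\zeta(w)|^ru(w,y)$. Here $a$ is subanalytic, $r\in\Q$ and $1/C\leq u\leq C$. In particular, as $y\to+\infty$, either $A(w,y)$ eventually vanishes or $A\sim\bar A(w)y^{r(w)}$, where $\bar A$ and $r$ are subanalytic and $r$ takes finitely many rational values.

\item[(T3)] \emph{Volumes} \cite{CLR}. The $k$-dimensional Hausdorff measure of the members of a subanalytic family of bounded sets of dimension at most $k$ is a definable function of the parameters.

\item[(T4)] \emph{Valuation inequality} \cite[Section 3]{DMM94}. For $u_1,\dots,u_k\in\HH$, the multiplicative group of $\langle u_1,\dots,u_k\rangle$ modulo $\asymp$ is a $\Q$-vector space of dimension at most $k$.

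\item[(T5)] \emph{Finite logarithmic depth} \cite{DMM97}. Let $u$ be a finite tuple in $\HH$. For all large $k$ and every $v\in\langle u,L_0,\dots,L_k\rangle$, there is $\delta>0$ such that either $|v|\geq L_k^\delta$, or $v$ equals a real number plus $O(L_k^{-\delta})$. Indeed, $\HH$ embeds in the field of logarithmic-exponential series. That field is the increasing union of the fields of exponential series in $L_k$. Each of these is closed under subanalytic functions, contains $L_0,\dots,L_k$, and has the stated property.
\end{itemize}

\subsection{Technical lemmas}

\begin{lemma}\label{le:volume}
If $(E_w)$ is a semialgebraic family of subsets of $X$, then $\mu(E_w)$ is comparable, uniformly in $w$, to a finite sum of log-monomials.
\end{lemma}

\begin{proof}
The measure $\mathcal H^{d_j}(E_w\cap X_j)$ is comparable to the sum of the Lebesgue measures of the coordinate projections of $E_w\cap X_j$ to $\R^{d_j}$. This follows from the area formula, since almost all fibers of these projections have uniformly bounded cardinality. It therefore suffices to treat Lebesgue measures of bounded sets, which we do one variable at a time. We must show that a finite integral of a log-monomial, over a bounded interval depending subanalytically on the other variables, is comparable to a sum of log-monomials.

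By (T2), with $t=|y-\zeta|$, it is enough to consider
\[
a\int_\alpha^{\alpha'}t^r\prod_j\phi_j(t)\di t,\qquad\phi_j(t)=1+|\log(c_jt^{r_j})|,
\]
where $a>0$, $c_j>0$ and $0\leq\alpha<\alpha'$ are subanalytic in the other variables. If $r\leq-1$, then $\alpha>0$ by finiteness. We have $\phi_j(t)\leq C\phi_j(t')(1+|\log(t/t')|)$ for all $t,t'>0$. So for $r\neq-1$ the expression is comparable to
\[
a\,(1-\alpha/\alpha')\,t_*^{\,r+1}\prod_j\phi_j(t_*),
\]
where $t_*=\alpha'$ if $r>-1$, and $t_*=\alpha$ if $r<-1$.

For $r=-1$ we integrate in $\log t$. Each $\phi_j$ is comparable to its maximum outside a fixed small fraction of the interval. So the expression is comparable to $a\log(\alpha'/\alpha)\prod_j(\phi_j(\alpha)+\phi_j(\alpha'))$. We conclude with the relations
\[
1+|\log A|=\log\big(e\max(A,1/A)\big),\qquad\log(\alpha'/\alpha)\asymp(1-\alpha/\alpha')\log(e\alpha'/\alpha).\qedhere
\]
\end{proof}

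\begin{lemma}\label{le:generic}
Let $A(\beta,\kappa)$ be subanalytic and let $q$ be a positive integer. There is an integer $C$ such that $\vol\{\kappa\in B(\beta^q)\colon|A(\beta,\kappa)|>\beta^C\}\leq\beta^{-q}$ for all large $\beta$.
\end{lemma}

\begin{proof}
For $d=0$ this follows from (T1). Let $d\geq1$ and put $\varepsilon=\beta^{-qd-1}$. For fixed $\beta$, the volume of $\{\kappa\in B(\beta^q)\colon|A|>y\}$ tends to zero as $y\to\infty$. So for $y$ beyond some threshold, this set contains no axis-parallel cube of side $\varepsilon$. The threshold can be chosen subanalytic in $\beta$, and is then below some $\beta^C$.

Take $y=\beta^C$. For each coordinate direction in turn, keep only the points from which the segment of length $\varepsilon$ in that direction lies in the current set. Lines meet these sets in a bounded number of intervals, so each step removes volume $O(\varepsilon\beta^{q(d-1)})$. After $d$ steps nothing remains. Hence the initial volume is $O(\beta^{-q-1})$.
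\end{proof}

\begin{lemma}\label{le:embed}
Let $F\colon\R^{N+1}\to\R$ be subanalytic. Either $F(Y)=0$ for all admissible $Y$, or there are $c\neq0$ and $q\in\Q^{N+1}$ such that $F(Y)\sim c\prod_lY_l^{q_l}$ for all admissible $Y$. Consequently, for admissible $Y$ and $Y'$, the map $\sigma\colon F(Y)\mapsto F(Y')$ is a well-defined embedding of the ordered field $\langle Y\rangle$ into $\HH$, and it commutes with subanalytic functions. If the entries of $Y$ lie in $\LL_N$, then $\langle Y\rangle=\LL_N$.
\end{lemma}

\begin{proof}
We use induction on $N$; the case $N=0$ is in (T1). By (T2), as $y\to\infty$ the function $F(y,w)$ eventually vanishes or is asymptotic to $\bar F(w)y^{r(w)}$. Any prescribed relative accuracy is reached beyond a threshold that is subanalytic in $w$. Take $w=(Y_1,\dots,Y_N)$. By induction, the threshold is bounded by a power of $Y_1$, so $Y_0$ exceeds it. Also by induction, neither the alternative nor $r(w)$ depends on $Y$, and $\bar F(w)$ has the required form. This proves the first statement, and the second follows.

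Finally, no $Y_l$ belongs to $\langle Y_{l+1},\dots,Y_N\rangle$. By the exchange property, $N+1$ such elements of $\LL_N=\langle L_0,\dots,L_N\rangle$ generate it.
\end{proof}

\end{document}
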